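# Norm-one projections and the number of limits needed for hierarchical accretive variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Xu solve a two-level accretive variational inequality by a double limit. We ask how many successive limits of continuous functions of the data are needed for $m$ levels on a convex body in a finite-dimensional, smooth, strictly convex space $E$. We show that $\min\{m,h(E)\}$ limits suffice, where $h(E)$ is the largest number of codimension-one steps in a chain of 1-complemented subspaces. The bound is attained on some convex body if it is at most two, or if the modulus of convexity is of power type. Hence the double limit can be replaced by a single one on all convex bodies exactly when $h(E)=1$. In dimension $d\ge3$ this holds for an open dense set of such norms, but not in $\ell^p_d$. We also construct a nearly Hilbertian norm on $\ell^2$, with weakly continuous duality mapping, in which the two-parameter hybrid method solves any number of levels, provided that the domain is bounded and at least three-dimensional and the first mapping is not the identity.

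**MSC:** 47H09; 47J20; 46B20; 26A21

**Keywords:** hybrid method; accretive variational inequality; sunny nonexpansive retraction; norm-one projection; Baire class

## 1 Introduction

Let $E$ be a smooth real Banach space with normalized duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. For $K\subset C$ and a nonexpansive mapping $T:C\to C$, put
$$\Omega(K,T)=\{x\in K:\ \langle (I-T)x,J(y-x)\rangle\ge0,\ \forall y\in K\}.$$
Given nonexpansive mappings $T_1,\dots,T_m:C\to C$, define
$$K_0=C,\qquad K_j=\Omega(K_{j-1},T_j),\quad j=1,\dots,m.\tag{1}$$
Thus $K_1=\operatorname{Fix}(T_1)$. For a contraction $f:C\to C$, the *$m$-level problem* is to find
$$x^*\in K_m\ \text{ such that }\ \langle (I-f)x^*,J(y-x^*)\rangle\ge0,\quad\forall y\in K_m.\tag{2}$$
The hybrid method for (2) uses parameters $t_j\in(0,1)$ and is defined by
$$f_{m+1}=f,\qquad f_j=t_jf_{j+1}+(1-t_j)T_j,\qquad x_{t_1,\dots,t_m}=f_1(x_{t_1,\dots,t_m}).\tag{3}$$

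For $m=2$, Lu *et al.* [1] proved in Hilbert spaces that $\lim_{t\to0}\lim_{s\to0}x_{s,t}=x^*$. Wang and Xu [2] extended this to reflexive spaces with a weakly continuous duality mapping. Both results assume $K_2\neq\emptyset$. An earlier double net is due to Moudafi and Maingé [3], and Cianciaruso *et al.* [4] showed that it need not converge jointly. Shafiei *et al.* [5] describe how the limit of a related iteration depends on the ratio of its weights.

These results concern particular schemes. Counting the limits that any scheme needs is the idea behind Hansen's solvability complexity index [6]. Related computability questions for one nonexpansive mapping were studied by Neumann [7].

The passage from [1] to [2] leaves the number of limits unchanged. This suggests a question: does the number of limits that are really needed depend on the norm? We show that it does, and we identify the relevant invariant.

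A subspace is *1-complemented* if it is the range of a linear projection of norm at most one. For $\dim E<\infty$, let $h(E)$ be the largest $k$ for which there are 1-complemented subspaces
$$E\supseteq W_1\supset H_1\supseteq W_2\supset H_2\supseteq\dots\supseteq W_k\supset H_k,\qquad \dim W_j/H_j=1.\tag{4}$$
For smooth, strictly convex $E$, we prove that $\min\{m,h(E)\}$ limits suffice on every convex body (Theorem 3.1). The bound is attained if it is at most two, or if the modulus of convexity is of power type (Theorem 3.2). In dimension $d\geq 3$, the possible values of $h(E)$ are $1,\dots,d-2$ and $d$. The value $1$ is generic, and the value $d$ characterizes spaces with a monotone basis (Theorem 3.5). Finally, we give an infinite-dimensional space satisfying the hypotheses of [2] in which the double limit handles any number of levels, on bounded domains of dimension at least three with $T_1\ne I$ (Theorem 3.6).

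The link between nonexpansive retracts and norm-one projections is classical; see Bruck [8], Gruber [9], and Beauzamy and Maurey [10]. Lemma 2.2 is a version of it for retracts of a convex body. Spaces with few norm-one projections go back to Bohnenblust [11] and to Bosznay and Garay [12]. Our contribution is to show that this geometry governs the number of limits.

## 2 Preliminaries

Unless otherwise stated, $E\neq\{0\}$ is finite-dimensional, smooth and strictly convex. Then $J$ is continuous and $J(\lambda x)=\lambda Jx$ for all real $\lambda$. The set $C$ is a *convex body*, that is, a compact convex set with nonempty interior. We fix $r_0>0$ such that $C$ contains a closed ball of radius $r_0$.

A set $K\subset C$ is called a *retract* if for each $u\in C$ there is $Q_Ku\in K$ with
$$\langle u-Q_Ku,J(y-Q_Ku)\rangle\le0,\quad\forall y\in K.\tag{5}$$
This is the usual characterization of sunny nonexpansive retractions. Adding two instances of (5) shows that $Q_K$ is unique and nonexpansive. The set $K=\operatorname{Fix}(Q_K)$ is compact, and it is convex by strict convexity.

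Let $\mathcal R$ be the set of retracts with the Hausdorff metric. Passing to the limit in (5) shows that $\mathcal R$ is compact and that $K\mapsto Q_K$ is continuous for uniform convergence.

For a subspace $V$, put
$$V^\circ=\{v\in E:\langle v,Jy\rangle=0,\ \forall y\in V\}.$$
By smoothness, $v\in V^\circ$ if and only if $\|y+\lambda v\|\ge\|y\|$ for all $y\in V$ and $\lambda\in\mathbb R$. Hence $V$ is 1-complemented if and only if $E=V\oplus V^\circ$. In that case the projection onto $V$ of norm at most one is unique, and its kernel is $V^\circ$.

A subspace of a 1-complemented subspace $W$ is 1-complemented in $W$ if and only if it is 1-complemented in $E$. All lines are 1-complemented, so $h(V)=0$ only for $V=\{0\}$.

Fix $\rho\in[0,1)$. Let $\mathcal D_m$ be the space of data $(T_1,\dots,T_m,f)$, with $f$ a $\rho$-contraction, under the uniform metric. It is compact. We denote by $L_m(C)$ the least $k\geq0$ for which there are continuous mappings $\Gamma_{n_1,\dots,n_k}:\mathcal D_m\to E$ with
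$$x^*=\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_1,\dots,n_k}\quad\text{pointwise on }\mathcal D_m.\tag{6}$$

**Remark 2.1** The points (3) depend continuously on the data. So do the iterates of explicit schemes built from compositions and convex combinations with preassigned weights. Conversely, by the Stone–Weierstrass theorem, each $\Gamma$ in (6) may be taken to be a polynomial in finitely many values of the data.

A mapping between separable metric spaces is of *class $k$* if preimages of open sets are $\Sigma^0_{k+1}$. Here $\Sigma^0_1$ means open, $\Sigma^0_2$ means $F_\sigma$, and $G_\delta$ sets are $\Sigma^0_3$. We use the following standard facts [13, §§30–31].

- **(B1)** A mapping into $E$ is of class $k$ if and only if it is a $k$-fold iterated pointwise limit of continuous mappings.
- **(B2)** A composition of mappings of classes $k$ and $l$ is of class $k+l$. Uniform limits preserve the class.
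- **(B3)** A mapping is of class $k$ if its domain is covered by countably many $\Sigma^0_{k+1}$ sets on each of which it is of class $k$.
- **(B4)** For each $k\ge1$, the Cantor set has a $\Sigma^0_k$ subset whose complement is not $\Sigma^0_k$.

A mapping $K:Z\to\mathcal R$ on a separable metric space is a *closed family* if $\{(z,x):x\in K(z)\}$ is closed in $Z\times C$. A closed family is of class 1. Indeed, each function $z\mapsto\operatorname{dist}(u,K(z))$ is lower semicontinuous, and countably many distance functions generate the topology of $\mathcal R$.

The first lemma is the argument of [2], applied to an arbitrary retract.

**Lemma 2.1** *Let $K\in\mathcal R$, let $T:C\to C$ be nonexpansive, and put $\Omega=\Omega(K,T)$. Then $\Omega\in\mathcal R$, and $(K,T)\mapsto\Omega(K,T)$ is a closed family. For every contraction $g:C\to C$, the fixed point $x_t$ of $Q_K(tg+(1-t)T)$ converges, as $t\to0$, to the fixed point of $Q_\Omega g$.*

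*Proof* By (5), $\Omega=\operatorname{Fix}(Q_KT)$. This gives the closed graph, and it shows that all cluster points of $x_t$ lie in $\Omega$. For $y\in\Omega$, (5) and the accretivity of $I-T$ give
$$\frac{t}{1-t}\langle (I-g)x_t,J(x_t-y)\rangle\le-\langle (I-T)x_t,J(x_t-y)\rangle\le-\langle (I-T)y,J(x_t-y)\rangle\le0.$$
So each cluster point $x$ satisfies $\langle g(x)-x,J(y-x)\rangle\le0$ for all $y\in\Omega$. Taking $g$ constant shows that $\Omega\in\mathcal R$. For general $g$ we obtain $x=Q_\Omega g(x)$, which determines $x$. □

By induction, (2) has a unique solution, namely the fixed point of $Q_{K_m}f$, and
$$x^*=\lim_{t_m\to0}\cdots\lim_{t_1\to0}x_{t_1,\dots,t_m}.$$
In particular, $L_m(C)\le m$.

For $K\in\mathcal R$, write $V_K=\operatorname{span}(K-K)$ and $h(K)=h(V_K)$. A relative boundary point of $K$ is *regular* if $K$ has only one supporting hyperplane there within $\operatorname{aff}K$. Regular points are dense in the relative boundary.

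**Lemma 2.2** *Let $K\in\mathcal R$. Then $V_K$ is 1-complemented. Let $P_K$ be the affine projection onto $\operatorname{aff}K$ along $V_K^\circ$, and put $D=P_K(C)\supseteq K$.*

(a) *If $x\in K$ lies in the closure of $D\setminus K$, then $V_K$ has a 1-complemented hyperplane $H$ such that $x+H$ supports $K$.*

(b) *If $h(K)=1$ and $\dim K\ge2$, then $K$ contains a ball of $\operatorname{aff}K$ of radius $r_0$.*

*Proof* Write $V,P,Q$ for $V_K,P_K,Q_K$, and take $p$ in the relative interior $\operatorname{ri}K$. If $u\in C$ is near $p$, then $Qu\in\operatorname{ri}K$, so (5) gives $u-Qu\in V^\circ$. Thus $u-p\in V+V^\circ$. Such vectors span $E$, so $V$ is 1-complemented.

(a) Let $U$ be an open ball of $\operatorname{aff}K$ about $x$. The convex set $U\cap\operatorname{ri}D$ is relatively open, and it meets both $\operatorname{ri}K$ and the complement of $K$. Hence it contains a regular boundary point $y$ of $K$. Let $y+H_y$ be the supporting hyperplane there.

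Choose $u\in C$ such that $Pu$ lies strictly on the side of $y+H_y$ opposite to $K$. Put $u_n=y+(u-y)/n$. Then $Pu_n\notin K$ and $Qu_n\to y$. The vector $w_n=Pu_n-Qu_n\in V$ is nonzero. Since $u_n-Pu_n\in V^\circ$, (5) gives
$$\langle w_n,J(y'-Qu_n)\rangle\le0,\quad\forall y'\in K.$$
A cluster point $w$ of $w_n/\|w_n\|$ therefore satisfies $\langle w,Jv\rangle\le0$ for all $v$ in the closed cone generated by $K-y$. This cone is a half-space of $V$ bounded by $H_y$. So $w$ is a unit vector in $V\cap H_y^\circ$.

Now shrink $U$ to $x$ and pass to a subsequence along which $H_y$ and $w$ converge. We obtain a supporting hyperplane $x+H$ and a unit vector in $V\cap H^\circ$. Thus $H$ is 1-complemented in $V$.

(b) If $D\ne K$, then (a) applies at some point, because $D$ is connected. It gives $H\neq\{0\}$, so $h(K)\ge2$, a contradiction. Hence $K=P(C)$. The image under $P$ of a ball of radius $r_0$ contains a ball of $\operatorname{aff}K$ of the same radius. □

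It follows that $h(K')\le h(K)$ for retracts $K'\subset K$.

The next lemma recovers all solutions from one. In Hilbert spaces this is a familiar property of paramonotone operators [14]. Here $J$ is nonlinear, and the proof uses the retraction.

**Lemma 2.3** *Let $K\in\mathcal R$, let $T:C\to C$ be nonexpansive, and let $x\in\Omega(K,T)$. Then $I-T$ is constant on $\Omega(K,T)$, and*
$$\Omega(K,T)=\{x'\in K:\langle (I-T)x',J(x-x')\rangle\ge0\}.\tag{7}$$

*Proof* The inclusion $\subset$ is clear. Let $x'\ne x$ belong to the right side. Put $e=x'-x$, $p=Tx-x$ and $p'=Tx'-x'$. Then
$$\langle p,Je\rangle\le0\le\langle p',Je\rangle,\qquad \|e+p'-p\|\le\|e\|.$$
Strict convexity gives $p'=p$, and hence $\langle p,Je\rangle=0$. It remains to prove that $x'\in\Omega(K,T)$.

Translate so that $x=0$. Then $p\in C$ and $e\in K$. For $0<\varepsilon\le1/2$, put $q_\varepsilon=\varepsilon^{-1}Q_K(\varepsilon(e+p))$. By (5), $Q_K(\varepsilon p)=0$, so $\|q_\varepsilon\|\le\|e\|$. Since $Q_Ke=e$, smoothness gives
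$$\|e\|^2-\varepsilon\langle q_\varepsilon,Je\rangle\le\|e\|\,\|e-\varepsilon q_\varepsilon\|\le\|e\|\,\|e-\varepsilon(e+p)\|=(1-\varepsilon)\|e\|^2+o(\varepsilon).$$
By strict convexity and compactness, $q_\varepsilon\to e$.

For $y\in K$, apply (5) with the test point $\varepsilon y\in K$. This gives $\langle e+p-q_\varepsilon,J(y-q_\varepsilon)\rangle\le0$. In the limit, $\langle p',J(y-e)\rangle\le0$, as required. □

## 3 Main results

We first prove the two bounds for $L_m(C)$. We then determine the possible values of $h(E)$ and give the infinite-dimensional example.

**Theorem 3.1** *Let $E$ be a finite-dimensional, smooth, strictly convex space. For every convex body $C\subset E$ and every $m\ge1$,*
$$L_m(C)\le\min\{m,h(E)\}.$$

*Proof* For $K\in\mathcal R$ and nonexpansive $T$, define
$$N(K,T)=\{x\in K:\langle (I-T)x,J(P_Ku-x)\rangle\ge0,\ \forall u\in C\}.$$
This is a possibly empty subset of $\Omega(K,T)$. We show that a level costs an additional limit only when $N$ is empty, and that $h$ then decreases.

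**Step 1.** *If $N(K,T)=\emptyset$, then $h(\Omega(K,T))\le h(K)-1$.*

Write $\Omega=\Omega(K,T)$ and take $x\in\operatorname{ri}\Omega$. There is $y\in P_K(C)$ with $\langle (I-T)x,J(y-x)\rangle<0$. By homogeneity, the same inequality holds for every point of the segment $(x,y]$. So this segment lies in $P_K(C)\setminus K$.

Lemma 2.2(a) gives a 1-complemented hyperplane $H$ of $V_K$ such that $x+H$ supports $K$. Since $x\in\operatorname{ri}\Omega$, we have $V_\Omega\subset H$. Any chain (4) in $V_\Omega$ can therefore be extended by the pair $V_K\supset H$.

**Step 2.** *Let $K:Z\to\mathcal R$ be a closed family, and let $T(z)$ be nonexpansive and continuous in $z$. Suppose that, for fixed $r$ and $\delta>0$,*
$$\dim K(z)=r\ \text{ and }\ K(z)\text{ contains an }r\text{-dimensional ball of radius }\delta,\quad\forall z\in Z.\tag{8}$$
*Then $Z'=\{z:N(K(z),T(z))\ne\emptyset\}$ is closed in $Z$, and $\Omega(K(z),T(z))$ is a closed family on $Z'$.*

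Let $z_n\to z$. Every subsequence has a further subsequence along which the balls in (8) and the mappings $P_{K(z_n)}$ converge. The limit ball lies in $K(z)$ and has dimension $r$, so its affine hull is $\operatorname{aff}K(z)$. The limit mapping is thus a nonexpansive affine projection onto $\operatorname{aff}K(z)$. By uniqueness, it equals $P_{K(z)}$.

Hence $P_{K(z)}$ is continuous in $z$, and $N(K(z),T(z))$ has closed graph. Since $C$ is compact, $Z'$ is closed.

Now let $z_n\to z$ in $Z'$, and let $x_n'\in\Omega(K(z_n),T(z_n))$ converge to $x'$. Choose $x_n\in N(K(z_n),T(z_n))$. Along a subsequence, $x_n\to x\in N(K(z),T(z))$. We have $x'\in K(z)$ and
$$\langle (I-T(z))x',J(x-x')\rangle=\lim_n\langle (I-T(z_n))x_n',J(x_n-x_n')\rangle\ge0.$$
By (7), $x'\in\Omega(K(z),T(z))$.

**Step 3.** *Let $K:Z\to\mathcal R$ be a closed family with $h(K(z))\le k$ for all $z$. Let $T_1(z),\dots,T_m(z)$ be nonexpansive and continuous in $z$. Define $K_j(z)$ as in (1), starting from $K_0(z)=K(z)$. Then $K_m:Z\to\mathcal R$ is of class $k$.*

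If $k=0$, then $K_m=K$ is a closed family of singletons, so it is continuous. For $k\ge1$ we use induction on $m$, simultaneously for all $k$ and $Z$. The case $m=0$ holds because closed families are of class 1. Let $m\ge1$.

Assume first that (8) holds, and define $Z'$ using $T_1$. On $Z'$, the family $K_1$ is closed by Step 2. So $K_m$ is of class $k$ there by induction.

To treat the open set $Z\setminus Z'$, consider the separable metric space
$$G=\{(z,K(z)):z\in Z\setminus Z'\}\subset Z\times\mathcal R.$$
On $G$, the mapping $(z,K)\mapsto\Omega(K,T_1(z))$ is a closed family by Lemma 2.1. Its values satisfy $h\le k-1$ by Step 1. Hence $K_m$ is of class $k-1$ as a function on $G$. The mapping $z\mapsto(z,K(z))$ is of class 1. By (B2) and (B3), $K_m$ is of class $k$ on $Z$.

We now remove assumption (8). Let $Z_{r,\delta}$ be the set of $z$ for which $K(z)$ contains an $r$-dimensional ball of radius $\delta$. These sets are closed.

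If $k\ge2$, the sets
$$Z_{r,1/n}\setminus\bigcup_{l\geq1}Z_{r+1,1/l},\qquad r\geq0,\ n\geq1,$$
form a countable $G_\delta$ cover of $Z$, and (8) holds on each. So (B3) applies.

If $k=1$, fix $0<\delta\le r_0$. By Lemma 2.2(b), (8) holds on $Z_{r,\delta}\setminus Z_{r+1,\delta}$ for each $r\ge1$. These $F_\sigma$ sets cover $Z_{1,\delta}$, so $K_m$ is of class 1 on $Z_{1,\delta}$. Define $F_\delta=K_m$ on $Z_{1,\delta}$ and $F_\delta=K$ elsewhere. By (B3), $F_\delta$ is of class 1.

Outside $Z_{1,\delta}$ we have $\operatorname{diam}K(z)<2\delta$. Thus $F_\delta\to K_m$ uniformly as $\delta\to0$, and (B2) applies.

**Step 4.** *Conclusion.*

Apply Step 3 with $Z=\mathcal D_m$, $K\equiv C$ and $k=h(E)$. The fixed point $x^*$ of $Q_{K_m}f$ depends continuously on $(K_m,f)$, so it is of class $h(E)$. By (B1), $L_m(C)\le h(E)$. The bound $L_m(C)\leq m$ was noted after Lemma 2.1. □

Recall that the modulus of convexity is of *power type* if there are $\kappa>0$ and $q\ge2$ such that
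$$\Big\|\frac{x+y}2\Big\|\le1-\kappa\|x-y\|^q\quad\text{whenever }\|x\|,\|y\|\le1.\tag{9}$$
This holds, for example, in all subspaces of $L^p$, $1<p<\infty$.

**Theorem 3.2** *Let $E\neq\{0\}$ be a finite-dimensional, smooth, strictly convex space, let $m\ge1$, and put $k=\min\{m,h(E)\}$. Suppose that $k\le2$ or that (9) holds. Then $L_m(C)=k$ for some convex body $C\subset E$. The lower bound already holds with $T_2,\dots,T_m$ fixed and $f\equiv0$.*

*Proof* **Step 1.** *Coordinates adapted to a chain.*

Take a chain (4) with $k$ pairs. If $k=2$, choose it so that $W_2$ is a line. Let $P_j$ and $P_j'$ be the projections of norm at most one onto $W_j$ and $H_j$. Their ranges decrease along the chain and their kernels increase, so they commute.

Choose unit vectors $e_j\in W_j\cap H_j^\circ$, and define linear functionals $\xi_j$ by $(P_j-P_j')x=\xi_j(x)e_j$. Then $\xi_i(e_j)=\delta_{ij}$. For $i\ge j$ we have $P_je_i=e_i$ and $\xi_iP_j=\xi_i$. For $i<j$ we have $P_je_i=0$ and $\xi_iP_j=0$. Put
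$$C=\Big\{\sum_{j=1}^k\alpha_je_j+y:\ \alpha_j\in[0,1],\ y\in\bigcap_j\ker\xi_j,\ \|y\|\le1\Big\}.$$
This convex body contains $0$ and is invariant under every $P_j$.

For $w\in W_j$ we have $\xi_j(w)\langle e_j,Jw\rangle=\langle w-P_j'w,Jw\rangle\ge0$. If $\xi_j(w)=0$, then $w\in H_j$ and $\langle e_j,Jw\rangle=0$. Consequently,
$$w\in W_j,\ \xi_j(w)\ge0\ \Longrightarrow\ \langle e_j,Jw\rangle\ge0\ \text{ and }\ \langle e_i,Jw\rangle=0\ \ (i<j).\tag{10}$$

For $r\in[0,1]$, define $R_{j,r}x=x+(r-\xi_j(x))^+e_j$. This maps $C\cap W_j$ into itself. It is nonexpansive, since $R_{j,r}x-R_{j,r}x'$ is a convex combination of $x-x'$ and $P_j'(x-x')$.

**Step 2.** *Let $\Delta\subset[0,1]$ be the Cantor set, let $O\subset\Delta$ be clopen, and let $r\in[0,1]$ and $2\le j\le k$. There are $c>0$ and a nonexpansive mapping $U:C\to C\cap W_j$ such that*
$$Ux=P_jx+c\,\mathbf 1_O(\xi_{j-1}(x))\,(r-\xi_j(x))^+e_j\quad\text{whenever }\xi_{j-1}(x)\in\Delta.\tag{11}$$

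Write $P=P_j$ and $R=R_{j,r}$. Let $\chi:C\to[0,1]$ be a Lipschitz function of $\xi_{j-1}(x)$ which equals $1$ when $\xi_{j-1}(x)\in O$ and $0$ when $\xi_{j-1}(x)\in\Delta\setminus O$. Since $\xi_{j-1}P=0$, there is $L>0$ with
$$|\chi(x')-\chi(x)|\le L\|(I-P)(x'-x)\|.$$

Suppose first that $k=2$. Then $Px=\xi_2(x)e_2$. For $c\in(0,1)$, put
$$Ux=\max\{\xi_2(x),\ (1-c)\xi_2(x)+cr\chi(x)\}\,e_2.$$
This satisfies (11). It is nonexpansive provided that
$$(1-c)\|Pw\|+cL\|w-Pw\|\le1$$
for all unit vectors $w$. The inequality is clear when $L\|w-Pw\|\le1$. On the compact set of unit vectors with $L\|w-Pw\|\ge1$, strict convexity gives $\|Pw\|\le\|(w+Pw)/2\|<1$. So it holds there too when $c$ is small.

Suppose now that (9) holds. From $\|Pw\|\le\|(w+Pw)/2\|$ we obtain, for $w\neq0$,
$$\|Pw\|\le(1-\kappa\theta^q)\|w\|,\qquad\text{where }\theta=\|w-Pw\|/\|w\|.\tag{12}$$
For $0<\varepsilon\le1/2$, define functions on $C$ by
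$$\sigma=\chi(1-\chi),\qquad a=\varepsilon\int_0^\chi\tau^q(1-\tau)^q\,d\tau,\qquad b=\varepsilon\sigma^q,$$
and put
$$Ux=(1-a(x)-b(x))Px+a(x)RPx.$$
This is a convex combination of $0$, $Px$ and $RPx$. It satisfies (11) with $c=\varepsilon\int_0^1\tau^q(1-\tau)^q\,d\tau$.

The absolute values of the derivatives of $a$ and $b$ with respect to $\chi$ sum to at most $\varepsilon(q+1)\sigma^{q-1}$. Put $M=\max_{x\in C}\|x\|$ and $A=2ML(q+1)$. For $x$ and $x'=x+w$ in $C$,
$$\|Ux'-Ux\|\le(1-b(x))\|Pw\|+2M\big(|a(x')-a(x)|+|b(x')-b(x)|\big).$$
Fix $x$, write $\sigma=\sigma(x)$, and let $w\to0$. By (12) and $b\le1/2$,
$$\frac{\|Ux'-Ux\|}{\|w\|}\le1-\varepsilon\sigma^q-\frac\kappa2\theta^q+A\varepsilon\sigma^{q-1}\theta+o(1).$$
The term $A\varepsilon\sigma^{q-1}\theta$ is at most $\varepsilon\sigma^q$ if $A\theta\le\sigma$, and at most $\varepsilon A^q\theta^q$ otherwise. Choose $\varepsilon\le\kappa/(2A^q)$. Then the pointwise Lipschitz constant of $U$ is at most one everywhere. Since $C$ is convex, $U$ is nonexpansive.

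**Step 3.** *Let $\phi:\Delta\to\Delta$ be lower semicontinuous. There is a continuous family of data, indexed by $z\in\Delta$ and with only $T_1$ varying, for which $\xi_k(x^*)$ equals the $k$th iterate $\phi^k(z)$.*

List as $(O_n,r_n)$, $n\ge1$, all pairs with $O_n\subset\Delta$ clopen, $r_n\in[0,1]$ rational, and $r_n\le\phi$ on $O_n$. Then $\phi(\beta)=\sup\{r_n:\beta\in O_n\}$. Define
$$T_1^zx=P_1x+\sum_{n:\,z\in O_n}2^{-n}(r_n-\xi_1(x))^+e_1.$$
This is a convex combination of $P_1$ and the mappings $R_{1,r_n}P_1$. So it is a nonexpansive self-mapping of $C$, and it depends continuously on $z$.

For $2\le j\le k$, put $T_j=\sum_n2^{-n}U_{j,n}$, where $U_{j,n}$ is given by Step 2 for $(O_n,r_n)$. By (11), if $x\in C$ and $\xi_{j-1}(x)\in\Delta$, then
$$T_jx=P_jx\iff\xi_j(x)\ge\phi(\xi_{j-1}(x)).\tag{13}$$
Put $T_j=I$ for $j>k$, and $f\equiv0$.

Let $a_j=\phi^j(z)$ and $p_j=\sum_{i<j}a_ie_i$. We claim that
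$$K_j=\{x\in C:\ x-P_jx=p_j,\ \xi_j(x)\ge a_j\},\qquad1\le j\le k.\tag{14}$$
For $j=1$ this follows from the formula for $T_1^z$. Let $j\geq2$, and assume (14) for $j-1$. The right side of (14) is nonempty, since it contains $p_{j+1}$.

Let $x$ belong to the right side. Then $x\in K_{j-1}$ and $\xi_{j-1}(x)=a_{j-1}$. By (13), $x-T_jx=p_j$. For $y\in K_{j-1}$ we have $y-x\in W_{j-1}$ and $\xi_{j-1}(y-x)\ge0$. So $\langle p_j,J(y-x)\rangle\ge0$ by (10), and $x\in K_j$.

Conversely, let $x\in K_j$. Since $I-T_j$ is constant on $K_j$ by Lemma 2.3, we have $x-T_jx=p_j$. As $T_jx\in W_j$ and $P_jp_j=0$, it follows that $T_jx=P_jx$ and $x-P_jx=p_j$. Hence $\xi_{j-1}(x)=a_{j-1}$, and (13) gives $\xi_j(x)\ge a_j$. This proves (14).

Finally, $K_m=K_k$, and (10) gives $\langle p_{k+1},J(y-p_{k+1})\rangle\ge0$ for all $y\in K_k$. Thus $x^*=p_{k+1}$ and $\xi_k(x^*)=\phi^k(z)$.

**Step 4.** *For a suitable $\phi$, the iterate $\phi^k$ is not of class $k-1$.*

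We use a form of the jump operator of descriptive set theory. Identify $\beta\in\{0,1\}^{\mathbb N}$ with $\sum_{n\geq1}2\beta_n3^{-n}\in\Delta$. Fix a bijection $\pi:\mathbb N^2\to\mathbb N$, and put
$$\phi(\beta)_n=1\iff\beta_{\pi(n,i)}=0\text{ for some }i.$$
Each digit of $\phi$ is the indicator of an open set, so $\phi$ is lower semicontinuous.

Let $\Sigma^0_0$ mean clopen. For every sequence of $\Sigma^0_l$ sets $A_n\subset\Delta$, there is a continuous $g:\Delta\to\Delta$ with $\phi^l(g(z))_n=\mathbf 1_{A_n}(z)$ for all $n$. This is clear for $l=0$. For $l\ge1$, write $A_n=\bigcup_i(\Delta\setminus B_{\pi(n,i)})$ with all $B_j\in\Sigma^0_{l-1}$, and apply the induction hypothesis to $(B_j)$.

If $\phi^k$ were of class $k-1$, then $\Delta\setminus A_1=\{z:\phi^k(g(z))_1=0\}$ would be $\Sigma^0_k$ for every $\Sigma^0_k$ set $A_1$. This contradicts (B4). By Step 3 and (B1), $L_m(C)\ge k$. Theorem 3.1 gives equality. □

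For the two-level problem of [2], no assumption on the modulus of convexity is needed.

**Corollary 3.3** *Let $E\neq\{0\}$ be finite-dimensional, smooth and strictly convex. The following are equivalent:*

(i) *$L_2(C)\le1$ for every convex body $C\subset E$;*

(ii) *$L_m(C)\le1$ for every convex body $C\subset E$ and every $m$;*

(iii) *no 1-complemented subspace of dimension at least two has a 1-complemented hyperplane.*

*Proof* Condition (iii) says that $h(E)=1$. Apply Theorems 3.1 and 3.2. □

We next construct the space used in our examples. Let $|\cdot|$ and $(\cdot,\cdot)$ be the usual norm and inner product of $\ell^2$. Identify $x\in\ell^2$ with the analytic function $\sum_{i\ge0}x_i\tau^i$, and let $g_n(x)$ be its value at $\tau=2^{-n}$. For $\varepsilon>0$, let $X$ be $\ell^2$ with the norm
$$\|x\|^2=|x|^2+\varepsilon\,\nu(x)^2,\qquad\nu(x)=\Big(\sum_{n\ge1}2^{-n}|g_n(x)|^3\Big)^{1/3}.\tag{15}$$
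Since $|g_n(x)|^2\le\frac43|x|^2$, we have $|x|\le\|x\|\le(1+\varepsilon)|x|$. The space $X$ embeds isometrically in $\ell^2\oplus_2\ell^3$, so it is uniformly smooth. It satisfies (9) with $q=2$, by the parallelogram law and the convexity of $\nu^2$.

For $x\ne0$ we have $\nu(x)>0$ and
$$\langle v,Jx\rangle=(v,x)+\frac{\varepsilon}{\nu(x)}\sum_n2^{-n}g_n(v)\,g_n(x)|g_n(x)|.\tag{16}$$
The last term is at most $\varepsilon\nu(v)\nu(x)$ in absolute value. Dominated convergence now shows that $J$ is weakly sequentially continuous. So $X$ satisfies the hypotheses of [2].

**Lemma 3.4** *Let $v\in X$. If $x\mapsto\langle v,Jx\rangle$ is linear on some two-dimensional subspace of $X$, then $v=0$.*

*Proof* Choose a basis $x,y$ of the subspace such that $x$ vanishes at $\tau=0$ to higher order than $y$. The function $\lambda\mapsto\nu(x-\lambda y)$ is positive and $C^2$. By (16) and the hypothesis,
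$$G(\lambda)=\sum_n2^{-n}g_n(v)\,g_n(x-\lambda y)|g_n(x-\lambda y)|$$
is the product of this function with an affine function. So $G$ is $C^2$. On the other hand,
$$G'(\lambda)=-2\sum_n2^{-n}g_n(v)g_n(y)\,|g_n(x)-\lambda g_n(y)|.$$

When $g_n(y)\ne0$, put $\lambda_n=g_n(x)/g_n(y)$. This is defined for all large $n$, and $\lambda_n\sim c\,2^{-ln}$ with $c\ne0$ and $l\ge1$. Hence, for large $n$, the value $\lambda_n$ occurs for no other index.

By dominated convergence, the one-sided derivatives of $G'$ at such a $\lambda_n$ differ in absolute value by $4\cdot2^{-n}|g_n(v)|g_n(y)^2$. Therefore $g_n(v)=0$ for all large $n$. By analyticity, $v=0$. □

**Theorem 3.5** *Let $d\ge3$, and consider smooth, strictly convex norms on $E=\mathbb R^d$.*

(i) *The equality $h(E)=d$ holds if and only if $E$ has a monotone basis. In particular, it holds in $\ell^p_d$, $1<p<\infty$.*

(ii) *The values of $h(E)$ are exactly $1,\dots,d-2$ and $d$. Each is attained by a norm satisfying (9).*

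(iii) *The equality $h(E)=1$ holds on a relatively open dense set of these norms, for the topology of uniform convergence on bounded sets.*

*Proof* (i) A chain (4) with $d$ pairs is a complete flag of 1-complemented subspaces. The vectors $e_d,\dots,e_1$ from Step 1 of Theorem 3.2 then form a monotone basis. Conversely, a monotone basis gives such a flag.

(ii) Suppose that a chain has $d-1$ pairs. Exactly one of the inclusions $E\supseteq W_1$, $H_j\supseteq W_{j+1}$, $H_{d-1}\supseteq\{0\}$ is proper, and it has codimension one. It can be added as a further pair. So $h(E)\ne d-1$.

Let $0\le j\le d-3$, let $R\subset X$ be a subspace of dimension $d-j\geq3$, and put $E=R\oplus_2\ell^2_j$. This space is smooth and satisfies (9) with $q=2$. We show that $h(E)=j+1$. Removing the Euclidean coordinates one at a time, and then passing from a line to $\{0\}$, gives $h(E)\ge j+1$.

Call a 1-complemented subspace $V$ *large* if its projection to $R$ has dimension at least two. Such a $V$ contains the graph of a linear mapping $B$ from a two-dimensional subspace of $R$ to $\ell^2_j$. If $(v,w)\in V^\circ$, then $\langle v,Jx\rangle=-(w,Bx)$ on that subspace, so $v=0$ by Lemma 3.4. Thus $V^\circ\subset\ell^2_j$. It follows that $V\subset R\oplus Y$, where $Y$ is the orthogonal complement of $V^\circ$ in $\ell^2_j$. Comparing dimensions gives $V=R\oplus Y$.

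A 1-complemented subspace of $R\oplus Y$ which is not large has dimension at most $\dim Y+1$, and hence codimension at least two. So in each pair of a chain (4), either both members are large or neither is.

Let $R\oplus Y$ be the smallest large member of the chain, counting $E$ as a member. There are at most $j-\dim Y$ large pairs and at most $\dim Y+1$ other pairs. Hence $h(E)\le j+1$.

(iii) Bosznay and Garay [12] proved that, for $d\ge3$, the norms in which every projection of rank $2,\dots,d-1$ has norm greater than one form an open dense set among all norms. These norms have $h(E)=1$. Since smooth, strictly convex norms are dense, the assertion follows. □

In the space $X$, the hybrid method itself saves the extra limits. A rigidity property related to part (i) below, for a renorming of $c_0$ and convex sets of fixed points that are not relatively weakly compact, appears in [15].

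**Theorem 3.6** *Let $X$ be the space (15). Let $C\subset X$ be bounded, closed and convex, and not contained in a two-dimensional affine subspace.*

(i) *A nonexpansive mapping $T:C\to C$ which fixes three non-collinear points is the identity.*

(ii) *Let $m\ge2$, let $T_1,\dots,T_m:C\to C$ be nonexpansive with $T_1\ne I$, and let $f:C\to C$ be a contraction. Then (2) has a unique solution $x^*$, and the net (3) satisfies*
$$\lim_{t\to0}\lim_{s\to0}x_{s,t,\dots,t}=x^*\quad\text{in norm}.$$

*Proof* Since $X$ is uniformly convex, the fixed point set of a nonexpansive $T:C\to C$ is nonempty, closed and convex. Since $X$ is uniformly smooth, we may use the following theorem of Xu [16], due to Reich [17] for constant $g$. For each contraction $g:C\to C$, the fixed point of $sg+(1-s)T$ converges in norm, as $s\to0$, to a point $x\in\operatorname{Fix}(T)$ with
$$\langle (I-g)x,J(y-x)\rangle\ge0,\quad\forall y\in\operatorname{Fix}(T).\tag{17}$$
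In particular, there is a retraction $Q$ onto $K=\operatorname{Fix}(T)$ satisfying (5).

(i) Suppose that $K\ne C$ and that $K$ contains a triangle spanning a plane $\Pi$. Since $C\setminus\Pi$ is dense in $C$, there is $x_0\in C\setminus(\Pi\cup K)$. Let $C'$ and $K'$ be the intersections of $C$ and $K$ with the affine hull of $\Pi\cup\{x_0\}$.

We claim that there are a two-dimensional subspace $V$ and discs $B=c+rB_V\subset C\setminus K$ for which $r^{-1}\sup_{u\in B}\operatorname{dist}(u,K)$ is arbitrarily small. Here $B_V$ is the closed unit ball of $V$.

If $\dim K'=2$, take $(1-\tau)B_0+\tau x_0$, where $B_0\subset K'$ is a disc and $\tau\downarrow0$. If $\dim K'=3$, then $K'$ has a regular boundary point in $\operatorname{ri}C'$. Take the disc of radius $r$ about that point in the tangent plane, move it outward by $r^2$, and let $r\downarrow0$. This proves the claim.

Fix a bounded linear projection $P$ onto $V$. Since $\|Qu-u\|\le2\operatorname{dist}(u,K)$, we can choose $B$ so that
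$$\Psi(w)=P(Q(c+w)-c)$$
satisfies $\|\Psi(w)-w\|\le r/2$ on $rB_V$. For $y\in\frac r2B_V$, Brouwer's theorem applied to $w\mapsto y+w-\Psi(w)$ shows that $y$ lies in the range of $\Psi$. By the area formula, $D\Psi$ has rank two on a set of positive measure.

The Lipschitz mapping $Q|_B$ takes values in a space isomorphic to $\ell^2$, so it is differentiable almost everywhere. Hence it has an injective derivative $\Lambda:V\to X$ at some $u\in\operatorname{ri}B$.

Put $y=Q(u\pm\tau w)$ in (5), divide by $\tau$, and let $\tau\downarrow0$. We obtain
$$\langle u-Qu,J(\Lambda w)\rangle=0,\quad\forall w\in V.$$
Lemma 3.4 gives $u=Qu$, which contradicts $u\notin K$.

(ii) By (i), $K_1=\{p+\lambda e:\lambda\in I_1\}$ for a unit vector $e$ and a compact interval $I_1$. If $I_1$ is a point, the assertion follows from (17). Otherwise, put $T_{m+1}=f$ and
$$A_j(\lambda)=\langle (I-T_j)(p+\lambda e),Je\rangle,\qquad2\le j\le m+1.$$
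These functions are continuous and nondecreasing on $I_1$, and $A_{m+1}$ is strictly increasing.

Let $G_j$ be a primitive of $A_j$, and let $I_j$ be the set of minimizers of $G_j$ on $I_{j-1}$. Then $I_j$ parametrizes $K_j$ for $j\le m$. The last set is a singleton $I_{m+1}=\{\lambda^*\}$, and $x^*=p+\lambda^*e$ is the unique solution of (2).

By (17) with $g=f_2$, the inner limit exists and equals $p+\lambda_te$. Here $\lambda_t$ minimizes on $I_1$ a convex function with derivative
$$A^t=(1-t)\sum_{j=2}^mt^{j-2}A_j+t^{m-1}A_{m+1}.$$

Fix $\lambda\in I_1$ with $\lambda>\lambda^*$, and let $j$ be the first index with $\lambda\notin I_j$. For $2\le i<j$, the function $G_i$ is constant on $[\lambda^*,\lambda]$, so $A_i(\lambda)=0$. Also $G_j(\lambda)>G_j(\lambda^*)$, so $A_j(\lambda)>0$. Thus $A^t(\lambda)>0$ for small $t$, which forces $\lambda_t<\lambda$. The case $\lambda<\lambda^*$ is symmetric. Hence $\lambda_t\to\lambda^*$. □

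**Remark 3.7** Theorem 3.6(ii) fails for the usual norm of $\ell^p$, $1<p<\infty$, whatever continuous two-parameter method is used. To see this, apply Theorem 3.2 with $m=3$ in a three-dimensional coordinate subspace. In that construction $T_1^z=I$ only for $z=1$, and by (B3) deleting this point does not lower the class. Thus an arbitrarily small change of the Hilbert norm, within the class of spaces in [2], changes the number of levels that a double limit can solve.

**Remark 3.8** Theorem 3.1 asserts that approximations (6) exist. It gives no rate, and it does not say that they are obtained by coupling the parameters in (3). We leave open whether (9) can be omitted from Theorem 3.2 when $k\ge3$.

## References

1. Lu, XW, Xu, HK, Yin, XM: Hybrid methods for a class of monotone variational inequalities. Nonlinear Anal. **71**, 1032-1041 (2009)
2. Wang, Y, Xu, HK: Hybrid method for a class of accretive variational inequalities involving nonexpansive mappings. J. Inequal. Appl. **2014**, 217 (2014)
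3. Moudafi, A, Maingé, P-E: Towards viscosity approximations of hierarchical fixed-point problems. Fixed Point Theory Appl. **2006**, Article ID 95453 (2006)
4. Cianciaruso, F, Colao, V, Muglia, L, Xu, HK: On an implicit hierarchical fixed point approach to variational inequalities. Bull. Aust. Math. Soc. **80**, 117-124 (2009)
5. Shafiei, A, Kungurtsev, V, Marecek, J: Trilevel and multilevel optimization using monotone operator theory. arXiv:2105.09407
6. Hansen, AC: On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators. J. Am. Math. Soc. **24**, 81-124 (2011)
7. Neumann, E: Computational problems in metric fixed point theory and their Weihrauch degrees. Log. Methods Comput. Sci. **11**(4) (2015)
8. Bruck, RE: A characterization of Hilbert space. Proc. Am. Math. Soc. **43**, 173-175 (1974)
9. Gruber, PM: Fixpunktmengen von Kontraktionen in endlichdimensionalen normierten Räumen. Geom. Dedic. **4**, 179-198 (1975)
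10. Beauzamy, B, Maurey, B: Points minimaux et ensembles optimaux dans les espaces de Banach. J. Funct. Anal. **24**, 107-139 (1977)
11. Bohnenblust, F: Subspaces of $l_{p,n}$ spaces. Am. J. Math. **63**, 64-72 (1941)
12. Bosznay, AP, Garay, BM: On norms of projections. Acta Sci. Math. (Szeged) **50**, 87-92 (1986)
13. Kuratowski, K: Topology, vol. I. Academic Press, New York (1966)
14. Iusem, AN: On some properties of paramonotone operators. J. Convex Anal. **5**, 269-278 (1998)
15. A renorming of $c_0$ with the fixed point property. arXiv:2612.25339 (2026)
16. Xu, HK: Viscosity approximation methods for nonexpansive mappings. J. Math. Anal. Appl. **298**, 279-291 (2004)
17. Reich, S: Strong convergence theorems for resolvents of accretive operators in Banach spaces. J. Math. Anal. Appl. **75**, 287-292 (1980)
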